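# Off-Dynamics Reinforcement Learning via Domain Classifiers: One Dimension Characterizes the Target Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-dynamics reinforcement learning trains a policy in a simulator and learns how the real dynamics differ by fitting a domain classifier to a few reward-free target episodes. We determine when a few episodes are enough. For every class of bounded classifiers, we bound the worst-case number of episodes over simulators, from above and from below, by polynomials in one scale-sensitive parameter, the *contrast dimension*. Apart from setting the scale, the horizon enters the upper bound only logarithmically. There is no dependence on the number of states or actions, and no cardinality or covering term. This gives necessary and sufficient conditions for finite, polynomial, and nearly horizon-free sample complexity. In particular, bounded importance weights and small Rademacher complexity do not suffice: every class that is not totally bounded in the uniform norm, modulo constants, requires exponentially many episodes. They do suffice for imitating a source behavior that the target can reproduce.

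## 1 Introduction

A simulator is cheap to run but has the wrong dynamics, while the real system is expensive and may not report rewards. *Off-dynamics RL* [1] aims to learn only the difference between the two. DARC [1] fits a classifier that separates source transitions from target transitions and turns its logit into a reward correction. DARAIL [2] adds a second stage that imitates the resulting source trajectories in the target.

The approach rests on the hope that the cost in target data depends on the classifier class alone, however complicated the simulator is. The analysis of DARAIL suggests that bounded importance weights and small Rademacher complexity may be all that is needed. However, it treats the weights as exact and does not count the episodes needed to learn them.

In this paper, we ask which classifier classes make off-dynamics RL sample efficient for every simulator. This is the analogue of distribution-free learnability, with the simulator in the role of the distribution.

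**Our contributions** are the following.

- We define the contrast dimension and prove that it characterizes the target sample complexity up to polynomial changes of size and scale (Theorem 4.1 and Corollary 4.2).
- We give an algorithm, *Classifier Committee Exploration* (CCE), that attains the upper bound for all rewards at once. Its guarantee can be exponentially smaller than those based on the eluder dimension.
- We prove that the contrast dimension also controls metric entropy in the uniform norm (Theorem 4.4). In this setting, that removes the estimation term separating the known upper and lower bounds for interactive learning [9, 11].
- We separate the two goals of DARAIL. Rademacher complexity suffices for imitation, whereas finding a target-optimal policy is exponentially hard even for threshold classifiers.

## 2 Backgrounds

**Off-dynamics reinforcement learning.** Fix a set $\mathcal X$ of classifier inputs and a nonempty class $\mathcal F$ of logits $f:\mathcal X\to[-B,B]$, with $B\ge1$. A *simulator* has finite state and action sets, an initial state, a horizon $H$, dynamics $p_{\rm src}$, and a feature map $\phi(s,a,s')\in\mathcal X$. Each logit defines dynamics and a reward correction:

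$$
p_f(s'|s,a)\propto p_{\rm src}(s'|s,a)\,e^{f(\phi(s,a,s'))},\qquad \Delta r_f=\log\frac{p_f}{p_{\rm src}}.
$$

We assume that $p_{\rm trg}=p_{f^*}$ for an unknown $f^*\in\mathcal F$. This expresses that DARC's transition classifier is well specified, since by Bayes' rule its logit is $\log(p_{\rm trg}/p_{\rm src})$ plus a function of $(s,a)$. The importance weights lie in $[e^{-2B},e^{2B}]$.

**Target sample complexity.** The learner knows $\mathcal F$, the simulator, and the return $R(\tau)\in[0,1]$ of each trajectory. It runs target episodes with adaptively chosen policies and then outputs a policy.

Let $n(\epsilon,H)$ be the least number of episodes with the following property. For every simulator of horizon $H$ and every $R$, some learner outputs an $\epsilon$-optimal target policy with probability at least $3/4$, whatever $f^*\in\mathcal F$ is. Let $n_2(\epsilon,H)\le n(\epsilon,H)$ be the same quantity for simulators with two actions.

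**Notation.** Positive constants $c,C$, with or without subscripts, depend only on $B$. The Hellinger distance is given by $D^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It satisfies $\mathrm{TV}\le D$ and $D^2\le\min\{2\mathrm{TV},\mathrm{KL}\}$.

We write $P_f^\pi$ for the trajectory law of $\pi$ under $p_f$, and $D_\pi(f,g)=D(P_f^\pi,P_g^\pi)$. Maxima over $\pi$ range over the finitely many deterministic history-dependent policies. All other policies are mixtures of these.

## 3 Off-dynamics RL via Classifier Committees

We first define the dimension, and then the algorithm that exploits it.

### 3.1 The Contrast Dimension

Because $p_f$ is normalized, a transition reveals only differences between logits. For $u:\mathcal X\to\mathbb R$ and a pair $z=(x,x')$, define the *contrast* $\partial u(z)=u(x)-u(x')$.

**Definition 3.1.** Let $f_0,\dots,f_k\in\mathcal F$ and put $\delta_j=\partial(f_j-f_0)$. We call $f_1,\dots,f_k$ *$\alpha$-independent around $f_0$* if for each $i\ge1$ there is a pair $z_i$ with

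$$
|\delta_i(z_i)|\ge\alpha,\qquad \sum_{j\ne i}\delta_j(z_i)^2\le\tfrac18\,\delta_i(z_i)^2 .
$$

The *contrast dimension* $\mathrm{cd}(\alpha)$ is the supremum of such $k$.

Informally, none of the functions $f_i-f_0$ is a function of the others: each separates two inputs that the others treat almost alike. Subfamilies of an independent family are independent, and $\mathrm{cd}$ is nonincreasing. The definition is a variant of the scale-sensitive star number [6, 7], applied to contrasts.

Let $\|u\|_\partial=\sup_z|\partial u(z)|$, which is twice the uniform distance from $u$ to the constants. Let $N(\beta)$ be the supremum of the sizes of subsets of $\mathcal F$ whose pairwise $\|\cdot\|_\partial$-distances exceed $\beta$. A maximal such subset is a $\beta$-cover.

### 3.2 Exploration with a Committee

Call $f$ and $g$ *far* if $\max_\pi D_\pi(f,g)>\epsilon/4$. CCE keeps weights on a finite committee of classifiers. It picks experiments that would be informative if the truth were far from much of the committee.

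> **Algorithm 1: Classifier Committee Exploration**, with parameters $\epsilon,k,\beta,n$.
>
> 1. Let $\mathcal G\subseteq\mathcal F$ be a $\beta$-cover of size at most $N(\beta)$, and let $w_1$ be uniform on $\mathcal G$.
> 2. For $t=1,\dots,n$:
>    - Find a distribution $\lambda_t$ on policies such that, for all $f\in\mathcal G$,
>    $$w_t\{g: g\text{ is far from }f\}\le\frac18+\frac{C_2k}{\epsilon^2}\,\mathbb E_{\pi\sim\lambda_t,\,g\sim w_t}D_\pi^2(f,g).\tag{1}$$
>    - Run $\pi_t\sim\lambda_t$ in the target and observe $\tau_t$.
>    - Set $w_{t+1}(g)\propto w_t(g)\exp\big(\frac12\sum_{(s,a,s')\in\tau_t}\Delta r_g(s,a,s')\big)$.
> 3. Draw $\hat g\sim\frac1n\sum_{t\le n} w_t$ and output an optimal policy for $p_{\hat g}$.

**Our Algorithm.** Lemma A.5 fixes $C_2$ and shows that (1) is always feasible. The loop follows the estimation-to-decisions scheme with tempered weights [9, 10].

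For an additive reward $r(s,a)$, the last step is a reward modification. The optimal policies of $p_{\hat g}$ can be obtained in the source with reward $r+(e^{\Delta r_{\hat g}}-1)V_{\hat g}(s')$, where $V_{\hat g}$ is the optimal value of $p_{\hat g}$ at the next step [19].

## 4 Theoretical Analysis

All proofs are in the appendix.

**Theorem 4.1.** *Let $H\ge2$, $0<\epsilon\le c$ and $\alpha=\epsilon/\sqrt H$. Put $k=1+\mathrm{cd}(c\alpha)$ and $m=1+\mathrm{cd}(c\alpha/\sqrt k)$, with $m=\infty$ if $k=\infty$. For every class $\mathcal F$,*

$$
c\,\frac{\mathrm{cd}(C\alpha)-C}{\epsilon}\;\le\;n(\epsilon,H)\;\le\;C\,\frac{m^4\log^2(mH/\epsilon)}{\epsilon^2}.
$$

*The lower bound also holds for $n_2$, with $\mathrm{cd}(C\alpha)$ replaced by $\min\{\mathrm{cd}(C\alpha),2^{\lfloor H/2\rfloor}\}$.*

**Corollary 4.2.**

1. *The following are equivalent: $n(\epsilon,H)$ is always finite; $\mathrm{cd}(\alpha)$ is finite for all $\alpha>0$; $N(\beta)$ is finite for all $\beta>0$. If they fail, then $n_2(\epsilon,H)\ge c\,2^{H/2}$ for each $\epsilon\le c$ and all large $H$.*
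2. *$n(\epsilon,H)\le\mathrm{poly}(H/\epsilon)$ if and only if $\mathrm{cd}(\alpha)\le\mathrm{poly}(1/\alpha)$ as $\alpha\to0$.*
3. *$n(\epsilon,H)\le\mathrm{polylog}(H/\epsilon)/\epsilon^2$ if and only if $\mathrm{cd}(\alpha)\le\mathrm{polylog}(1/\alpha)$ as $\alpha\to0$.*
4. *Suppose the logits take values in a fixed finite set, and fix $\epsilon\le c$. The sample complexity is bounded in $H$ if $\mathcal F$ is finite, and at least exponential in $H$ otherwise.*

*Statements 2–4 hold for $n_2$ as well.*

The upper bound combines the next two results.

**Theorem 4.3.** *There is $c_0\in(0,1]$ with the following property. Let $\epsilon\in(0,1]$ and $\alpha=\epsilon/\sqrt H$. Let $k>\mathrm{cd}(c_0\alpha)$ be an integer and $\beta=c_0\alpha/\sqrt k$. If $n\ge Ck\log(2N(\beta))/\epsilon^2$, then with probability at least $3/4$, CCE satisfies*

$$\max_\pi D_\pi(\hat g,f^*)\le\epsilon/2.$$

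*On this event, for every return $R$, an optimal policy for $p_{\hat g}$ is $\epsilon$-optimal in the target.*

**Theorem 4.4.** *If $\beta\in(0,1]$ and $m>\mathrm{cd}(\beta/10)$ is an integer, then*

$$\log N(\beta)\le Cm^3\log^2(2m/\beta).$$

**Remark.** In Theorem 4.3, the factor $k$ pays for finding an informative policy and $\log N$ pays for estimation. In general interactive problems, the first cost does not control the second. Theorem 4.4 shows that here it does. It relies on contrasts: thresholds have star number two and infinite uniform entropy, so the same statement for the ordinary star number is false.

### 4.1 Comparison with the Analysis of DARAIL

The bound in [2] consists of training and approximation errors, plus the Rademacher complexity of the discriminators multiplied by the weight bound. Its proof uses exact weights and takes the optimal DARC trajectories in the source to be optimal for the target. Corollary 4.2 shows that bounded weights and Rademacher complexity alone cannot turn this into an efficient end-to-end guarantee, for any algorithm.

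For imitation alone, they are enough. Let

$$\mathcal R_n=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\xi_if(x_i),$$

where the $\xi_i$ are independent fair signs. The following is a simple application of forward training, as in [20].

**Proposition 4.5.** *Suppose there are $A$ actions. Let $q_h(\cdot|s)$ be the state kernels of a Markov source policy, and suppose each is a mixture of the laws $p_{\rm trg}(\cdot|s,a)$. Using $Hn$ target episodes, one can find a policy whose target state trajectory has expected total variation distance at most $CH\sqrt{A\mathcal R_n}$ from the source one.*

## 5 Examples

**Proposition 5.1.** *The following bounds hold for all $\alpha\le1/2$ and small $\epsilon$. Vectors lie in the unit ball of $\mathbb R^d$. The lower bounds on episodes hold with two actions, for large $H$ and, in the third row, large $d$.*

| Classifier class | $\mathrm{cd}(\alpha)$ | Target episodes |
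|---|---|---|
| Linear logits $\langle\theta,x\rangle$ | $\le 9d/8$ | $O(d^2\log(dH/\epsilon)/\epsilon^2)$, and $\Omega(\log H/\log\log H)$ even for $d=1$ |
| Thresholds $\mathbf 1\{x\ge j\}$ on $\mathbb Z$ | $\infty$ | $\ge c\,2^{H/2}$ |
| One ReLU, $(\langle u,x\rangle-\frac12)_+$ | $\ge2^{cd}$ | $\ge 2^{c\min\{d,H\}}$ |
| A class of $M$ logits whose contrasts have eluder dimension at least $M-1$ | $O(\log M)$ | $O(\log^2M/\epsilon^2)$ |

The first row shows that the horizon cannot be removed from the logarithm in Theorem 4.1, although it can be removed for tabular MDPs [17]. The second and third classes have $\mathcal R_n=O(n^{-1/2})$, so imitation is polynomial while optimal control is exponential. The last row separates our bound from eluder-based ones.

## 6 Related Work

**Off-dynamics RL.** The guarantees of [1, 2] bound the loss in return once the weights are known. Recent work with shifted source data gives shift-dependent bounds [21] and tabular sample complexity bounds [22]. To our knowledge, no earlier result characterizes the classifier classes for which the problem is tractable.

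**RL with function approximation.** Bounded eluder dimension [3] and covering number suffice for model-based RL [4], with only polylogarithmic dependence on the horizon [5]. These conditions are not necessary. The star number comes from active learning [6]. Its scale-sensitive form [7] was related to the decision-estimation coefficient of bandits in [9], and Lemma A.4 is in the spirit of those arguments.

Upper and lower bounds based on that coefficient differ by an estimation term [9, 11]. For convex model classes the gap can be made polynomial [12]. For a fixed bandit problem, no combinatorial dimension characterizes learnability [13]. We need no convexity, and a dimension exists because we quantify over simulators. Our ReLU example follows [18], and the last example adapts the separation in [8] to contrasts.

**Combinatorial and probabilistic tools.** The first step in the proof of Theorem 4.4 adapts the counting argument of [14]. The theorem is a real-valued relative of results on unavoidable submatrices [15]. Lemma A.2 is a standard type of estimate for Hellinger processes [16], which we prove for completeness.

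## 7 Conclusion

A class of bounded domain classifiers supports efficient transfer from every simulator exactly when its contrast dimension grows polynomially. This one quantity controls both exploration and estimation. For richer classes, a guarantee must use structure in the particular simulator or settle for a weaker goal, such as imitation.

## A Analysis of CCE

Draw $s',s''$ independently from $p_{\rm src}(\cdot|s,a)$, let $Z=(\phi(s,a,s'),\phi(s,a,s''))$, and define

$$
v_{f,g}(s,a)=\mathbb E\big[\partial(f-g)(Z)^2\big],\qquad Y_{f,g}(\tau)=\min\Big\{1,\sum_{h=1}^Hv_{f,g}(s_h,a_h)\Big\}.
$$

**Lemma A.1.** *At each $(s,a)$, we have $c\,v_{f,g}\le D^2(p_f,p_g)\le\mathrm{KL}(p_g\|p_f)\le C\,v_{f,g}$.*

*Proof.* Let $u=\log(p_f/p_g)$ and $\bar u=u-\mathbb E_gu$. Both are bounded by $4B$ in absolute value. Therefore

$$D^2=\mathbb E_g(e^{u/2}-1)^2\ge c\,\mathrm{Var}_g\,u,\qquad \mathrm{KL}=\log\mathbb E_ge^{\bar u}\le\mathbb E_g[e^{\bar u}-1-\bar u]\le C\,\mathrm{Var}_g\,u.$$

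Also $v_{f,g}=2\mathrm{Var}_{\rm src}\,u$. The two variances agree within a factor $e^{2B}$, because the two laws do. ∎

**Lemma A.2.** *For every policy, $c\,\mathbb E_g^\pi Y_{f,g}\le D_\pi^2(f,g)\le C\,\mathbb E_g^\pi Y_{f,g}$.*

*Proof.* We omit $\pi$ and write $Y=Y_{f,g}$.

For the lower bound, let $L=P_f/P_g$. Let $d_h$ be the squared Hellinger distance between the two kernels at step $h$, and put $Y'=\min\{1,\sum_hd_h\}\ge cY$. The square root of the likelihood ratio of step $h$ has conditional mean $1-d_h/2$. Hence

$$1=\mathbb E_g\Big[\sqrt L\prod_h(1-d_h/2)^{-1}\Big]\ge\mathbb E_g\big[\sqrt L\,(1+Y'/2)\big].$$

Since $\mathbb E_g\sqrt L=1-D^2/2$, this gives $\mathbb E_g[\sqrt L\,Y']\le D^2$. Moreover,

$$Y'\le Y'(1+L)\le2\sqrt L\,Y'+(1-\sqrt L)^2,$$

so $\mathbb E_gY'\le3D^2$.

For the upper bound, let $\sigma$ be the first $h$ with $\sum_{l\le h}v_{f,g}(s_l,a_l)>1$, or $\infty$ if there is none. Let $P'$ use $p_f$ at steps $h<\sigma$ and $p_g$ from then on. By the chain rule and Lemma A.1,

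$$D^2(P_g,P')\le\mathrm{KL}(P_g\|P')\le C\,\mathbb E_gY.$$

The laws $P'$ and $P_f$ agree outside $E=\{\sigma<\infty\}$. Using $\sqrt{P'(E)}\le\sqrt{P_g(E)}+D(P_g,P')$, we obtain

$$D^2(P',P_f)\le2P'(E)\le4P_g(E)+4D^2(P_g,P').$$

Since $P_g(E)\le\mathbb E_gY$, the triangle inequality finishes the proof. ∎

The next lemma passes from whole episodes to single contrasts without losing any independent functions.

**Lemma A.3.** *There is $C_1$ with the following property. Let $\alpha_0>0$. If policies $\pi_1,\dots,\pi_k$ satisfy*

$$D^2_{\pi_i}(f_i,f_0)\ge C_1\Big(H\alpha_0^2+\sum_{j\ne i}D^2_{\pi_i}(f_j,f_0)\Big)\quad\text{for all }i,$$

*then $f_1,\dots,f_k$ are $\alpha_0$-independent around $f_0$.*

*Proof.* Fix $i$ and write $Y_j=Y_{f_j,f_0}$. For large enough $C_1$, Lemma A.2 shows that

$$Y_i>8\Big(H\alpha_0^2+\sum_{j\ne i}Y_j\Big)$$

holds in expectation under $P_{f_0}^{\pi_i}$. It therefore holds on some trajectory. As $Y_i\le1$, none of the other $Y_j$ is truncated on that trajectory. So at one of its steps,

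$$v_{f_i,f_0}>8\Big(\alpha_0^2+\sum_{j\ne i}v_{f_j,f_0}\Big).$$

All these quantities are averages over the same random pair $Z$. Hence some $z_i$ satisfies $\delta_i(z_i)^2>8\big(\alpha_0^2+\sum_{j\ne i}\delta_j(z_i)^2\big)$. ∎

In the next two lemmas, $\alpha_0=\epsilon/\sqrt{128C_1H}$ and $k>\mathrm{cd}(\alpha_0)$ is an integer.

**Lemma A.4.** *Let $\nu$ be a finitely supported distribution on $\mathcal F$. If two independent draws are far with probability at least $1/16$, then*

$$\iota:=\max_\pi\mathbb E_{\nu\otimes\nu}D_\pi^2\ge c\,\epsilon^2/k.$$

*Proof.* Draw $f_0$ and $f_i,g_i$ for $1\le i\le64k$, all independently from $\nu$. Let $\pi_i$ maximize $D_\pi(f_i,g_i)$, breaking ties by a fixed order. Call $i$ *good* if

$$D^2_{\pi_i}(f_i,f_0)\ge\frac{\epsilon^2}{64}\qquad\text{and}\qquad\sum_{j\ne i}D^2_{\pi_i}(f_j,f_0)\le\frac{\epsilon^2}{128C_1}.$$

If $f_i,g_i$ are far, one of them is at $D_{\pi_i}$-distance at least $\epsilon/8$ from $f_0$. By symmetry, the first condition has probability at least $1/32$.

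The policy $\pi_i$ is independent of $(f_0,f_j)$ for $j\ne i$. By Markov's inequality, the second condition fails with probability at most $64k\cdot128C_1\iota/\epsilon^2$.

If this were at most $1/64$, the expected number of good indices would be at least $k$. Lemma A.3, applied to $k$ good indices, would then contradict $k>\mathrm{cd}(\alpha_0)$. ∎

**Lemma A.5.** *There is $C_2$ such that (1) is feasible for every $w_t$.*

*Proof.* Write $w=w_t$. By the minimax theorem for finite games, it suffices to find, for each distribution $\mu$ on $\mathcal G$, one policy that satisfies (1) on average over $f\sim\mu$.

If a pair from $\mu\otimes w$ is far with probability at most $1/8$, any policy works. Otherwise, Lemma A.4 applies to $\nu=(\mu+w)/2$. The triangle inequality gives $\mathbb E_{\nu\otimes\nu}D_\pi^2\le4\,\mathbb E_{\mu\otimes w}D_\pi^2$. So for a suitable $C_2$, the maximizing policy makes the averaged right side of (1) at least one. ∎

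*Proof of Theorem 4.3.* Take $c_0\le(128C_1)^{-1/2}$, so that Lemma A.5 applies. Choose $g^*\in\mathcal G$ with $\|g^*-f^*\|_\partial\le\beta$. By Lemma A.1 and the chain rule, every policy satisfies

$$D_\pi^2(f^*,g^*)\le\mathrm{KL}(P_{f^*}^\pi\|P_{g^*}^\pi)\le CH\beta^2.\tag{2}$$

Put $\ell_t(g)=\big(P_g^{\pi_t}(\tau_t)/P_{f^*}^{\pi_t}(\tau_t)\big)^{1/2}$ and $Z_t=\sum_gw_t(g)\ell_t(g)$. Then $w_{t+1}=w_t\ell_t/Z_t$, and therefore

$$\prod_tZ_t\ge|\mathcal G|^{-1}\prod_t\ell_t(g^*).$$

Given the past and $\pi_t$,

$$\mathbb E[-\log Z_t]\ge1-\mathbb EZ_t=\tfrac12\,\mathbb E_{g\sim w_t}D^2_{\pi_t}(f^*,g).$$

Taking logarithms and expectations, and using (2), gives

$$\frac1n\sum_t\mathbb E\,\mathbb E_{g\sim w_t}D^2_{\pi_t}(f^*,g)\le\frac{2\log|\mathcal G|}{n}+CH\beta^2.$$

By (2) and the triangle inequality, we may replace $f^*$ by $g^*$ at the cost of a constant factor. Averaging (1) with $f=g^*$ now yields

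$$\Pr(\hat g\text{ is far from }g^*)\le\frac18+\frac{Ck\log|\mathcal G|}{n\epsilon^2}+Cc_0^2.$$

The constants here do not depend on $c_0$. For small $c_0$ and the stated $n$, the right side is at most $1/4$, and (2) gives $D_\pi(f^*,g^*)\le\epsilon/4$. This proves the first claim.

On that event, the expected returns of any policy under $\hat g$ and $f^*$ differ by at most $\epsilon/2$. This proves the second claim. ∎

## B Metric Entropy from the Contrast Dimension

*Proof of Theorem 4.4.* Fix $x_\circ\in\mathcal X$ and replace each $f$ by $f-f(x_\circ)$. Contrasts do not change, and values now lie in $[-2B,2B]$.

Let $\eta=\beta/(60\sqrt m)$, and let $[f]$ denote $f$ rounded down to a multiple of $\eta$. The rounded values lie in a grid of size $q$, with $2\le q\le4B/\eta+2$. Since $4m\eta^2\le\frac18(\beta/10)^2$, the hypothesis rules out any $f_0,\dots,f_m$ and $z_1,\dots,z_m$ with

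$$|\delta_i(z_i)|\ge\beta/10\qquad\text{and}\qquad|\delta_j(z_i)|\le2\eta\quad\text{for all }j\ne i.\tag{3}$$

**Step 1: finitely many inputs.** Let $T\subseteq\mathcal X$ and $U\subseteq\mathcal F$ be finite and nonempty. Suppose any two members of $U$ differ by more than $\beta/4$ somewhere on $T$. With $\Lambda=3|T|q^2$, we claim that

$$\log|U|\le(1+m\log_2\Lambda)\log\Lambda.\tag{4}$$

A *template* is a set $I\subseteq T$ together with grid values $a_x,b_x$ for $x\in I$, where $b_x-a_x>\beta/4-\eta$. We say that $U$ *realizes* it if every choice of one value per $x\in I$ is the restriction of $[f]$ for some $f\in U$. Let $t(U)$ count the realized templates, including the empty one.

No template of size $m$ is realized. Otherwise, take $f_0$ with all values $a_x$, take $f_x$ with value $b_x$ at $x$ and values $a_y$ elsewhere, and put $z_x=(x,x_\circ)$. These satisfy (3). Consequently $t(U)\le\Lambda^m$.

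If $|U|\ge2$, form at least $|U|/3$ disjoint pairs in $U$. Each pair has rounded values $a,b$ with $b-a>\beta/4-\eta$ at some $x\in T$. One triple $(x,a,b)$ serves at least $|U|/\Lambda$ pairs. Let $U_a$ and $U_b$ consist of the members with these rounded values at $x$.

Neither subfamily realizes a template containing $x$. A template realized by either is realized by $U$. A template realized by both gives a further one, by adding $(x,a,b)$. Thus

$$t(U)\ge t(U_a)+t(U_b).$$

By induction, $|U|\ge\Lambda^j$ implies $t(U)\ge2^j$. Together with $t(U)\le\Lambda^m$, this proves (4).

**Step 2: all inputs.** Let $V\subseteq\mathcal F$ be finite with pairwise $\|\cdot\|_\partial$-distances greater than $\beta$. Any two members differ by more than $\beta/2$ at some input.

The rounded values of a tuple $G$ of $m$ functions partition $\mathcal X$ into at most $q^m$ cells. Say that $G$ *determines* $f$ if $f$ varies by at most $\beta/8$ on every cell. Choose one representative per cell. Two members of $V$ determined by $G$ differ by more than $\beta/4$ at a representative. By (4), a given tuple determines at most

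$$M=\exp(Cm^3\log^2q)$$

members of $V$.

Suppose $|V|>mM$, and draw $f_0,\dots,f_m$ independently and uniformly from $V$. For each $i\ge1$, the other $m$ draws determine $f_i$ with probability less than $1/m$. So in some outcome, no $f_i$ with $i\ge1$ is determined by the others.

In that outcome, each $i\ge1$ has a pair $z_i$ with $|\partial f_i(z_i)|>\beta/8$ and $|\partial f_j(z_i)|\le\eta$ for all $j\ne i$, including $j=0$. Since $\beta/8-\eta\ge\beta/10$, this gives (3), a contradiction. Hence $N(\beta)\le mM$. ∎

## C Lower Bound and Characterization

*Proof of Theorem 4.1.* For the upper bound, take $c\le c_0/10$ and combine Theorems 4.3 and 4.4, using $k\le m$.

For the lower bound, let $K=100B$ and $\epsilon\le1/K$. Take any $f_1,\dots,f_M$ that are $2K\alpha$-independent around $f_0$, with $M\ge K^2$. Orient each $z_j$ so that $\Delta_j=\delta_j(z_j)\in[2K\alpha,4B]$. Define

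$$L_j=\big\lceil(K\epsilon/\Delta_j)^2\big\rceil\le\lceil H/2\rceil,\qquad \kappa_j=\frac{K\epsilon}{\Delta_j\sqrt{L_j}}\le1,\qquad \mu_j=\tanh(\Delta_j/2).$$

Either $L_j=1$ or $\Delta_j\sqrt{L_j}\le\sqrt2$. In both cases, $\Delta_j\sqrt{L_j}\le4B$ and $\mu_j\sqrt{L_j}\le1$. By concavity, $\mu_j\ge\Delta_j/(5B)$.

**The simulator.** The state records the history. The agent first selects an arm $j$. This takes one step with $M$ actions, or $\lfloor H/2\rfloor$ binary choices if $M\le2^{\lfloor H/2\rfloor}$. Later actions have no effect, and unused steps are deterministic.

The last selection step starts a test with probability $\kappa_j$. Both of its outcomes have the same feature, so no logit changes this probability. Without a test, the return is $1/2$.

The test flips a $\pm1$ coin $L_j$ times and pays $\frac12+\frac12\sin(S/\sqrt{L_j})$, where $S$ is the sum of the flips. The two outcomes of the coin carry the two features in $z_j$, and its source log-odds are $-\partial f_0(z_j)$. So the coin is fair under $f_0$ and has log-odds $\delta_i(z_j)$ under $f_i$.

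Write $\frac12+a_{ij}$ for the value of arm $j$ under $f_i$. Under $f_0$, every arm has value $1/2$.

**Arm $j$ is good under $f_j$.** Drop the subscript $j$ and put $t=L^{-1/2}$. Then

$$\mathbb Ee^{\mathrm itS}=(\cos t+\mathrm i\mu\sin t)^L.$$

Its modulus is at least $\cos^Lt\ge1/2$. Its argument is $L\arctan(\mu\tan t)$, which lies between $\mu\sqrt L$ and $\mu\sqrt L\tan1<\pi/2$. Therefore

$$a_{jj}\ge\frac{\kappa\mu\sqrt L}{2\pi}\ge\frac{K\epsilon}{10\pi B}>3\epsilon.$$

**No policy is good for many targets.** The divergence from a fair coin to one with log-odds $\delta$ is $\log\cosh(\delta/2)\le\delta^2/8$. Pinsker's inequality gives $|a_{ij}|\le\kappa_j\sqrt{L_j}\,|\delta_i(z_j)|/4$, and independence gives

$$\sum_ia_{ij}^2\le K^2\epsilon^2.$$

By convexity, the same bound holds for every mixture of arms. An $\epsilon$-optimal policy under $f_i$ needs value at least $\frac12+2\epsilon$. So each policy is $\epsilon$-optimal for at most $K^2/4$ indices.

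**Information.** One episode on arm $j$ contributes at most

$$\sum_i\kappa_jL_j\,\delta_i(z_j)^2/8\le\tfrac9{64}K\epsilon\,\Delta_j\sqrt{L_j}\le KB\epsilon$$

to the sum over $i$ of the KL divergences from the data law under $f_0$ to that under $f_i$. By the chain rule and the inequalities of Pinsker and Jensen, a successful learner using $n$ episodes satisfies

$$\frac34\le\frac{K^2}{4M}+\sqrt{\frac{nKB\epsilon}{2M}}.$$

Hence $n\ge M/(2KB\epsilon)$. Taking $M$ as large as allowed proves both lower bounds. They are trivial when no $M\ge K^2$ is allowed. ∎

*Proof of Corollary 4.2.* The members of an $\alpha$-independent family are more than $\alpha/2$ apart, so $\mathrm{cd}(\alpha)\le N(\alpha/2)$. Statement 1 follows from this and Theorems 4.1 and 4.4.

For the "if" parts of statements 2 and 3, substitute the assumed growth into $k$ and $m$. For the converses, fix a small $\epsilon$ and let $H\to\infty$. The term $2^{\lfloor H/2\rfloor}$ eventually exceeds the assumed bound on $n_2$ by any constant factor. The lower bound then controls $\mathrm{cd}(C\epsilon/\sqrt H)$, and monotonicity covers all small scales.

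For statement 4, a finite class has $\mathrm{cd}\le|\mathcal F|$ and $N\le|\mathcal F|$, so Theorem 4.3 applies. An infinite class with finitely many values remains infinite modulo constants, and its nonzero distances are bounded below. Statement 1 then applies. ∎

## D Imitation and Examples

*Proof of Proposition 4.5.* We construct $\zeta_1,\dots,\zeta_H$ in order. At stage $h$, run $n$ episodes that follow $\zeta_1,\dots,\zeta_{h-1}$ and then take a uniform action. For each resulting $(s,a,s')$, draw $s''\sim p_{\rm src}(\cdot|s,a)$ and put $z=(\phi(s,a,s'),\phi(s,a,s''))$.

Let $\hat f$ minimize the empirical loss $\log(1+e^{-\partial f(z)})$ over the closure of $\mathcal F$ on the simulator's finitely many features. By symmetrization and contraction, its expected excess risk is at most $4\mathcal R_n$.

Given the unordered pair of next states, the log-odds of which one came from the target are the corresponding contrast of $f^*$. So the excess risk is an average of Bernoulli KL divergences. Since logits and weights are bounded, it is at least $c\,\mathbb E\,v_{\hat f,f^*}(s,a)$. By Lemma A.1, the error

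$$e_h(s)=\max_a\mathrm{TV}\big(p_{\hat f}(\cdot|s,a),p_{\rm trg}(\cdot|s,a)\big)$$

has mean at most $C\sqrt{A\mathcal R_n}$.

Choose $\zeta_h(\cdot|s)$ so that its next-state law under $p_{\hat f}$ is closest to $q_h(\cdot|s)$ in total variation. By the mixture assumption, its target law is within $2e_h(s)$ of $q_h(\cdot|s)$. Coupling the two processes step by step and summing over $h$ proves the claim. ∎

*Proof of Proposition 5.1.* Except for the logarithmic lower bound, the episode counts follow from Theorems 4.1 and 4.3 and the estimates below.

**Linear logits.** Given an independent family, put $u_j=\theta_j-\theta_0$ and $G=\sum_ju_ju_j^\top$. Each $i$ has a vector $y$ with $\langle u_i,y\rangle^2\ge\frac89y^\top Gy>0$. By Cauchy–Schwarz, $u_i^\top G^+u_i\ge8/9$. These numbers sum to $\operatorname{rank}G\le d$. A volume comparison gives $N(\beta)\le(1+4/\beta)^d$.

For the lower bound, take $d=1$. A fair source coin with features $1$ and $0$ can have any target bias in $[0.5,0.7]$. For large $J$ and uniform bits $b_1,\dots,b_J$, use the bias

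$$p=\tfrac12+\sum_{j\le J}b_jJ^{-2j},$$

and let $p_j$ be its truncation after $j$ digits.

An episode has up to $J$ stages. In stage $j$, the agent announces a bit. The simulator then flips $\lceil32J^{4j}\log J\rceil$ coins, rounds their frequency to the nearest possible $j$-digit truncation, and reads its last digit. If that digit differs from the announcement, the episode ends with return zero. Passing all stages pays one. By Hoeffding's inequality, each reading is wrong with probability at most $2J^{-4}$. So the optimal value is $1-o(1)$, and a horizon $J^{O(J)}$ suffices.

Consider $n\le J/6$ training episodes and one evaluation episode. Replace the bias in stage $j$ by $p_j$. Since $|p-p_j|\le2J^{-2j-2}$, the total KL divergence between the two experiments is $O(J^{-2}\log J)$.

In the modified experiment, nothing observed before the first visit to stage $j$ depends on $b_j$. So each first visit ends its episode with conditional probability at least $1/3$. Succeeding in the evaluation episode requires all $J$ first visits to occur, with at most $J/6$ of them ending an episode. This has probability $e^{-\Omega(J)}$. The learner's average return is therefore $o(1)$. Taking $J$ of order $\log H/\log\log H$ proves the bound.

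**Thresholds.** With $z_i=(i,i-1)$, we have $\partial f_j(z_i)=\mathbf 1\{i=j\}$. So any finite set of thresholds $f_j$ with $j\ge1$ is $1$-independent around $f_0$.

**One ReLU.** Take $1+\lceil2^{cd}\rceil$ unit vectors $u_0,u_1,\dots$ with pairwise inner products at most $1/2$. The pairs $z_i=(u_i,0)$ witness $\frac12$-independence around the logit of $u_0$.

**Separation from the eluder dimension.** On $\{0,\dots,M\}$, define $f_1,\dots,f_M$ by $f_i(x)=0$ for $x<i$, $f_i(i)=1$, and independent fair bits for $x>i$. For $i<M$, the contrasts of $f_i$ and $f_M$ agree on $(1,0),\dots,(i-1,0)$ and differ by one on $(i,0)$. This is an eluder sequence of length $M-1$.

All values $\delta_j(z)$ lie in $\{0,\pm1,\pm2\}$, so independence forces $\delta_j(z_i)=0$ for $j\ne i$. Suppose the functions with indices $i_1<\dots<i_{2l+1}$ are independent. Then the first $2l$ are independent around the last, with the same witnesses.

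Regard the pairs $z_{l+1},\dots,z_{2l}$ as linear functionals. Their restrictions to the coordinates $x\ge i_{l+1}$ are linearly independent, because they give a nonsingular diagonal matrix on the vectors $f_{i_j}-f_{i_{2l+1}}$ with $l<j\le2l$.

Each of the first $l$ functions consists of fair bits on those coordinates and must satisfy $l$ independent affine equations. Conditional on all other entries, this has probability at most $2^{-l^2}$. There are at most $(M+1)^{3(2l+1)}$ choices of functions and pairs. For $l=\lceil C\log M\rceil$, the union bound is below one, so some realization has $\mathrm{cd}=O(\log M)$ at every scale. ∎

## E Limitations

The characterization is polynomial, not exact. The powers of the dimension and of $1/\epsilon$ in Theorem 4.1 do not match, and the upper bound uses a finer scale. We assume a known simulator and a well-specified class of bounded logits, with constants that depend on the bound. CCE is statistically efficient, but we make no claim about its running time. The lower bounds are worst-case over simulators, so particular simulators can be much easier.
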